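# Timing and priority of vaccination in age-structured SIR models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almeida, Ducasse and Paparelli proved that, in an age-structured SIR model with mass action, a vaccine stock available from the outset is best used at once. The control problem then reduces to a static one. We strengthen this theorem in two directions.

First, within a broad class of nonlinear models, we determine exactly when it holds: the incidence must be linear in the force of infection, and infectivity must be proportional to removal. For every other model of the class, there is a population in which a delayed campaign beats all initial allocations.

Second, under mass action, we let the vaccines arrive on an arbitrary schedule. For every transmission kernel, the problem still reduces to a static one, the choice of a priority order. For monotone kernels we give an explicit order that is optimal for all schedules and all time horizons.

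## 1 Introduction

### 1.1 A nonlinear SIR model with vaccination

The model of Kermack and McKendrick [8] assumes that new infections are proportional to the numbers of susceptible and of infectious individuals. Many later models replace this law by a nonlinear one, for instance to describe saturation [3]. We consider the following age-structured system, where the age $x$ ranges over a compact interval $\mathcal X$:

$$
\begin{cases}
\partial_t S=-F(S,\lambda)-\nu(t,x),\\
\partial_t I=F(S,\lambda)-\mu(x)M(I),
\end{cases}
\qquad \lambda(t,x)=\int_{\mathcal X}\beta(x,y)H(I(t,y))\,dy. \tag{1.1}
$$

Here $S$ and $I$ are the susceptible and infectious densities, with initial values $S_0$ and $I_0$. The function $\lambda$ is the force of infection and $\nu$ is the vaccination rate. The laws $F$, $H$ and $M$ describe incidence, infectivity and removal. We speak of *mass action* when $F(S,\lambda)=S\lambda$ and $H(I)=M(I)=I$.

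### 1.2 Earlier results

Our starting point is the work of Almeida, Ducasse and Paparelli [1] on the mass action case. Their Theorem 3 shows that optimizing over time-dependent campaigns gives the same value as optimizing over initial allocations. Their Theorem 4 treats $\beta(x,y)=\beta(y)$ and shows that, under a restriction on the stock, one should vaccinate the ages where $\beta/\mu$ is largest. They expect the equivalence to fail for some variants of the model, and the restriction on the stock to be removable [1, Remarks 1.2 and 1.4].

For finitely many groups under mass action, Penn and Donnelly [11] proved that more vaccination effort gives fewer infections. In [12] they found the leading-order optimal policy when the supply, or a vulnerable group, is small. Moschen and Aronna [10] established a bang-bang structure in a metapopulation model with weekly deliveries. For static allocations, Delmas, Dronnier and Zitt report that targeting the most connected individuals is optimal for monotone kernels; see [5, Section 1.1].

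Waiting can be optimal when the goal is to shorten the epidemic [2, 13], and other failures of monotonicity appear in [4, 6]. We know of no earlier characterization of the models in which immediate vaccination minimizes the final size. Nor do we know of an exact solution of the age-structured problem for arbitrary delivery schedules.

### 1.3 Optimizing the vaccination strategy

A *strategy* is a Borel function $V(t,x)$, nondecreasing and right-continuous in $t$, with $0\le V\le S_0$. It counts the doses given at age $x$ up to time $t$. If $C$ denotes the cumulative number of infections, the system becomes

$$
S=(S_0-V-C)^+,\qquad \partial_tC=F(S,\lambda),\qquad \partial_tI=F(S,\lambda)-\mu M(I),\qquad C(0)=0. \tag{1.2}
$$

The positive part means that superfluous doses are lost. We set

$$
\Lambda(t,x)=\int_0^t\lambda(\sigma,x)\,d\sigma,\qquad D_T(V)=\int_{\mathcal X}C(T,x)\,dx,\qquad D=D_\infty,\qquad N=\int_{\mathcal X}S_0 .
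$$

The number of survivors maximized in [1] is $N-D$.

As in [1], let $\mathcal V$ be the set of continuous rates $\nu\ge0$ in $L^1_tC^0_x$ for which $S$ stays nonnegative in (1.1). Let $\mathcal V^\star$ be the set of initial allocations $0\le v\le S_0$. These correspond to the strategies $V=\int_0^t\nu$ and $V\equiv v$. For a stock $K\ge0$, the Optimal and Initial Vaccination Problems are

$$
\text{(OVP)}\quad\boxed{\ \inf\Big\{D(\nu):\nu\in\mathcal V,\ \iint\nu\le K\Big\}\ }
\qquad
\text{(IVP)}\quad\boxed{\ \inf\Big\{D(v):v\in\mathcal V^\star,\ \int v\le K\Big\}\ }
$$

A *supply* is a nondecreasing right-continuous function $K(t)\ge0$, the number of doses delivered by time $t$. The Scheduled Vaccination Problem is

$$
\text{(SVP)}\quad\boxed{\ \inf\Big\{D(V):\int_{\mathcal X}V(t,x)\,dx\le K(t)\ \text{ for all }t\ge0\Big\}\ }
$$

**Priority strategies.** A *ranking* is a Borel map $r:\mathcal X\to[0,N]$ such that $\int_{\{r\le m\}}S_0=m$ for all $m\in[0,N]$. Thus $r(x)$ is the initial population placed ahead of age $x$ in the queue. For example, ranking by decreasing values of a continuous function $\rho$ means taking

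$$
r(x)=\int_{\{\rho>\rho(x)\}}S_0+\int_{\{y<x\,:\,\rho(y)=\rho(x)\}}S_0 .
$$

A *front* is a nondecreasing right-continuous map $m:[0,\infty)\to[0,N]$. It prescribes vaccinating all remaining susceptibles of age $x$ at the time $\tau(x)=\inf\{t:m(t)\ge r(x)\}$. Under mass action, this gives

$$
S(t,x)=S_0(x)e^{-\Lambda(t,x)}\mathbf 1_{r(x)>m(t)},\qquad V(t,x)=S_0(x)e^{-\Lambda(\tau(x),x)}\mathbf 1_{r(x)\le m(t)}, \tag{1.3}
$$

and $S+V+C=S_0$. We call $V$ a *priority strategy* for the supply $K$ if $\int V(t,\cdot)\le K(t)$ for all $t$, with equality whenever $m(t)<N$. In other words, each dose goes on delivery to the first susceptible in the queue.

### 1.4 Hypotheses and main results

**Assumptions.**

- **A.1** The *data* $S_0,I_0,\beta,\mu$ are continuous, with $S_0,\beta,\mu>0$, $I_0\ge0$ and $I_0\not\equiv0$.
- **A.2** $F\in C^2([0,\infty)^2)$ vanishes on the two axes, is positive elsewhere, and is nondecreasing in its first variable. Moreover, $\Phi(s):=\partial_\lambda F(s,0)>0$ for $s>0$.
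- **A.3** $H,M\in C^1([0,\infty))$ vanish at $0$ and are positive elsewhere, $M$ is nondecreasing, and $H'(0)=M'(0)=1$.

The function $\Phi$ is then $C^1$ and nondecreasing, with $\Phi(0)=0$. Other positive values of $H'(0)$ and $M'(0)$ can be absorbed into $\beta$ and $\mu$. Degenerate laws such as $S\lambda^2$ are not covered.

Our first result gives the exact range of validity of [1, Theorem 3] in this class.

**Theorem 1.** *Let $F,H,M$ satisfy A.2 and A.3. The following are equivalent.*

*(i) For all data and all $K\ge 0$, the (OVP) and the (IVP) have the same value.*

*(ii) For all data, any two strategies $V_1\ge V_2$ satisfy $C_1(t,x)\le C_2(t,x)$ for all $t$ and $x$.*

*(iii) $F(s,\lambda)=\Phi(s)\lambda$ for all $s,\lambda\ge0$, and $H=M$.*

*If (iii) fails, there are smooth positive data and a stock $K$ for which the value of the (OVP) is strictly smaller than that of the (IVP).*

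Under mass action, (i) is the theorem of [1], and (ii) is a counterpart of the principle of [11]. The main point is the necessity of (iii). The equivalence is lost if one alters mass action by taking $H(I)=I/(1+\varepsilon I)$, or $F=S\lambda/(1+\varepsilon\lambda)$, or any nonlinear $M$, however small the change.

**Remark 1.1.** This failure requires a structured population. Without the age variable, one can use $R=I_0+C-I$ as time and obtain the scalar equation

$$
\frac{dC}{dR}=\frac{F\big((S_0-V-C)^+,\beta H(I)\big)}{\mu M(I)},\qquad I=I_0+C-R .
$$

Its right-hand side is nonincreasing in $V$. Giving all doses at once therefore lowers $C$ as a function of $R$, so $I$ reaches zero at a value of $R$ that is no larger. Hence immediate vaccination is optimal in the unstructured model for all $F,H,M$ satisfying A.2 and A.3.

We next return to the model of [1], and drop the assumption that all doses are available at time zero.

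**Theorem 2.** *Assume mass action, and fix any data and any supply. Each ranking $r$ has a unique priority strategy $V_r$, and the value of the (SVP) is $\inf_r D(V_r)$.*

The unknown $r$ depends on age alone, and the supply constraint is built into $V_r$. For a constant supply, $V_r$ is the initial allocation $S_0\mathbf 1_{r\le K}$. We do not claim that the infimum over rankings is always attained, but the next theorem identifies a minimizer for monotone kernels.

Given $r$, we say that a function $f$ on $\mathcal X$ is *ordered* if $r(x)<r(x')$ implies $f(x)\ge f(x')$.

**Theorem 3.** *Assume mass action, and fix the data.*

*(a) Let $r$ be a ranking such that $\beta(\cdot,z)$ and $\beta(z,\cdot)/\mu(\cdot)$ are ordered for each $z$. Then $S_0\mathbf 1_{r\le K}$ solves the (SVP), and hence the (IVP), for every constant supply $K$.*

*(b) Suppose in addition that each $\beta(z,\cdot)$ is ordered. Then $V_r$ solves the (SVP) for every supply. More precisely, among the strategies respecting the supply, it minimizes $\Lambda(t,x)$ for all $t,x$. It also minimizes $\int w\,C(T,\cdot)$ for every $T\in[0,\infty]$ and every bounded ordered Borel weight $w\ge0$.*

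*(c) Suppose that $\beta(x,y)=\beta(y)$. There is a ranking $r$ such that $V_r$ solves the (SVP) for every supply if and only if*

$$
\big(\beta(x)-\beta(x')\big)\Big(\frac{\beta(x)}{\mu(x)}-\frac{\beta(x')}{\mu(x')}\Big)\ge0\qquad\text{for all }x,x'\in\mathcal X. \tag{1.4}
$$

**Remark 1.2.** When $\beta=\beta(y)$, part (a) gives [1, Theorem 4] without any restriction on $K$. Parts (b) and (c) tell exactly when that rule survives gradual delivery. Part (b) also covers proportionate mixing, $\beta(x,y)=\rho(x)\rho(y)$ with $\mu$ constant.

If $K(t)=\int_0^t\kappa$, then $V_r$ uses doses at a total rate at most $\kappa$. Theorems 2 and 3(b) therefore also apply when the total vaccination rate is bounded.

## 2 Proofs of the results

The letter $c$ denotes positive constants that do not depend on the strategy.

### 2.1 Existence of solutions

System (1.2) is Lipschitz in $(C,I)$ on bounded sets, and preserves the bounds $0\le C\le S_0$ and $0\le I\le I_0+S_0$. Picard iteration gives a unique global solution, also for bounded Borel data with $\beta\ge0$.

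By Gronwall's lemma, on $[0,T]$ and for uniformly bounded data, the solution is Lipschitz in $L^1(\mathcal X)$ with respect to the data in $L^1$ and to $V\in L^1((0,T)\times\mathcal X)$. The same holds for rates of the form $\nu=\omega S$ with $\omega\ge0$ bounded, with $\omega$ in place of $V$. If the data and $\omega$ are continuous and $\omega$ has compact support, then $\omega S\in\mathcal V$.

Under A.1 we have $I\ge I_0e^{-ct}$, so $\lambda$ is continuous and positive. Put

$$
R=\mu\int_0^tM(I)=I_0+C-I,\qquad \mathcal Lf(x)=\int_{\mathcal X}\frac{\beta(x,y)}{\mu(y)}f(y)\,dy .
$$

When $H=M$,

$$
\Lambda=\mathcal LR=\mathcal L[I_0+C-I]\le\bar\Lambda:=\max\mathcal L[I_0+S_0]. \tag{2.1}
$$

Under mass action, solving $\partial_tR=\mu(I_0+C-R)$ gives the classical representation

$$
\Lambda(t,x)=\int_0^t\!\!\int_{\mathcal X}\beta(x,y)e^{-\mu(y)(t-\sigma)}\big(I_0(y)+C(\sigma,y)\big)\,dy\,d\sigma. \tag{2.2}
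$$

### 2.2 Long-time behavior

The following estimate allows us to work on bounded time intervals.

**Lemma 1.** *Assume (iii). Then $D(V)-D_T(V)\le c/T$ for all strategies $V$ and all $T>0$.*

*Proof.* It suffices to treat large $T$. Since $R$ is bounded and $M(I)\ge cI$ on bounded sets, we have $\int_0^\infty\|I(t)\|_{L^1}dt\le c$. Choose $t\le T$ with $\|I(t)\|_{L^1}\le c/T$. For $T$ large, independently of $V$, this gives $\mathcal LI(t)\le\kappa:=\frac12\min\mathcal LI_0$.

As $S$ is nonincreasing in time, $C(t)\ge\Phi(S(t))\Lambda(t)$. By (2.1), it follows that $\Lambda(t)\ge\kappa$ and

$$
\mathcal L[\Phi(S(t))\Lambda(t)]\le\Lambda(t)-\kappa\le(1-\kappa/\bar\Lambda)\,\Lambda(t).
$$

Let $Y=\Lambda(\infty)-\Lambda(t)$. Then $C(\infty)-C(t)\le\Phi(S(t))Y$, and therefore $Y\le\mathcal L[I(t)+\Phi(S(t))Y]$. The finite number $y=\sup_{\mathcal X} Y/\Lambda(t)$ thus satisfies $y\le c/T+(1-\kappa/\bar\Lambda)y$. Hence $Y\le c/T$, and the lemma follows. ∎

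### 2.3 The optimization problem: proof of Theorem 1

#### 2.3.1 Comparison of strategies

We first compare two evolutions at a single age. We use cumulative exposure as a clock, a classical device in epidemic theory; see for instance [14].

**Lemma 2.** *For $k=1,2$, let $\lambda_k(t)$ be positive and continuous, let $\Lambda_k(t)=\int_0^t\lambda_k$, and let*

$$
\dot C_k=\lambda_k\,\Phi\big((s-V_k-C_k)^+\big),\qquad C_k(0)=0,
$$

*where $V_1\ge V_2\ge0$ are nondecreasing. If $\delta\ge0$ and $\Lambda_1\le\Lambda_2+\delta$ on $[0,t]$, then $C_1(t)\le C_2(t)+\Phi(s)\delta$.*

*Proof.* Since $C_1\le\Phi(s)\Lambda_1$, we may assume $\Lambda_1(t)>\delta$. For $0\le\ell\le\Lambda_1(t)-\delta$, put $t_1=\Lambda_1^{-1}(\ell+\delta)$ and $t_2=\Lambda_2^{-1}(\ell)$. Then $t_2\le t_1\le t$, so $V_1(t_1)\ge V_2(t_2)$.

The function $z(\ell)=C_1(t_1)-C_2(t_2)$ satisfies $z(0)\le\Phi(s)\delta$ and, almost everywhere,

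$$
z'=\Phi\big((s-V_1(t_1)-C_1(t_1))^+\big)-\Phi\big((s-V_2(t_2)-C_2(t_2))^+\big).
$$

This is nonpositive wherever $z\ge0$, so $z\le\Phi(s)\delta$. We conclude by taking $\ell=\Lambda_1(t)-\delta$. ∎

*Proof that (iii) implies (ii).* Let $e(t)=\sup_{[0,t]\times\mathcal X}(C_1-C_2)^+$. Wherever $R_1\ge R_2$, we have $I_1-I_2\le e$. As $M$ is nondecreasing and locally Lipschitz, $\partial_t(R_1-R_2)\le ce$ at such points. Hence $R_1-R_2\le c\int_0^te$. By (2.1) and Lemma 2, $e(t)\le c\int_0^te$, so $e\equiv0$. ∎

Since $\int_0^\infty\nu\ge\int_0^t\nu$, property (ii) implies

$$
\text{value of the (IVP)}\ \le\ \text{value of the (OVP)}\qquad\text{for all data and all }K. \tag{E}
$$

#### 2.3.2 Construction of a minimizing sequence

*Proof that (iii) implies (i).* It remains to prove the inequality opposite to (E). As in [1], we concentrate the campaign near $t=0$.

Given $v\in\mathcal V^\star$ with $\int v\le K$, choose continuous $v_n\to v$ in $L^1$ with $0\le v_n<S_0$ and $\int v_n\le K$. Let $\phi_n$ be a continuous probability density supported in $[0,1/n]$, and set

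$$
\nu_n=\omega_nS,\qquad \omega_n(t,x)=\phi_n(t)\ln\frac{S_0(x)}{S_0(x)-v_n(x)} .
$$

From $S\le S_0\exp(-\int_0^t\omega_n)$ we obtain $V_n\le v_n$. For $t\ge1/n$ we also obtain

$$
V_n(t)=S_0-S(1/n)-C(1/n)\ge v_n-c/n .
$$

Thus $\nu_n$ respects the stock, and $D_T(\nu_n)\to D_T(v)$ for each $T$. Lemma 1 gives $D(\nu_n)\to D(v)$. ∎

#### 2.3.3 Necessity of condition (iii)

Both (i) and (ii) imply (E), so the next proposition completes the proof of Theorem 1.

**Proposition 2.1.** *If (E) holds for all smooth positive data, then (iii) holds.*

The proof uses populations in which the infection travels in one direction through finitely many classes. We show that, under (E), extra exposure of one class can never protect a class downstream. It follows that the damage done downstream does not depend on the timing of the infections upstream, and this forces (iii).

A *signal* is a nonnegative element of $L^1\cap L^\infty(0,\infty)$, extended by zero to negative times. Signals *converge* if they converge in $L^1$ and stay bounded in $L^\infty$. The *class* $(s,i,\mu)$ with input signal $f$ is the system

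$$
\dot S=-F(S,f)-\omega S,\qquad \dot I=F(S,f)-\mu M(I),\qquad (S,I)(0)=(s,i).
$$

Here $s,i\ge0$ and $\mu>0$. The rate $\omega(t)\ge0$ is continuous with compact support, and is zero unless stated otherwise. The *output* of the class is $H(I)$, and its *toll* is $\int_0^\infty F(S,f)\,dt$.

A *cascade* is a finite list of classes $(s_j,i_j,\mu_j)$ with $s_j>0$. The input of class $j$ is a linear combination of the outputs of the preceding classes $k$, with coefficients $b_{jk}\ge0$.

On bounded sets there are constants $L,\alpha>0$ such that

$$
F(S,f)\le Lf,\qquad H(I)\le LI,\qquad \mu M(I)\ge\alpha I. \tag{2.3}
$$

Writing $E_\alpha(t)=e^{-\alpha t}\mathbf 1_{t\ge0}$, we deduce

$$
I\le iE_\alpha+L\,E_\alpha*f. \tag{2.4}
$$

**Lemma 3.** *(a) The output of a class is a signal. The output and the toll depend continuously on $(s,i,f)$.*

*(b) Let $f_\eta\to f$ as $\eta\to0$. The output of the class $(s,\eta i,\mu)$ with input $\eta f_\eta$, divided by $\eta$, tends to $iE_\mu+\Phi(s)E_\mu*f$ in $L^1$ and in $L^\infty$, uniformly for $s\in[0,1]$.*

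*(c) Every signal is a limit of positive multiples of outputs of classes belonging to cascades.*

*Proof.* (a) On bounded intervals, use Gronwall's lemma. The tails are uniformly small by (2.3) and (2.4).

(b) We have $S=s+O(\eta)$. By (2.4), $y=I/\eta$ is bounded in $L^1\cap L^\infty$. Therefore

$$
\dot y=(\Phi(s)+o(1))f_\eta-(\mu+o(1))y,\qquad H(I)/\eta=(1+o(1))y,
$$

uniformly in $t$ and $s$. Duhamel's formula gives the claim.

(c) We may assume that the signal $f$ is continuous with compact support. Fix $n$, and an integer $p$ such that $p/n$ lies beyond this support. Consider the classes $(1,\eta f(k/n),n)$, listed in the order $k=p,\dots,0$. Class $p$ has no input, and class $k<p$ receives $n/\Phi(1)$ times the output of class $k+1$.

By (b) and induction, the output of class $0$, divided by $\eta$, tends in $L^1\cap L^\infty$ to

$$
f_n(t)=\sum_{k\ge0}f(k/n)\,e^{-nt}\frac{(nt)^k}{k!}.
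$$

This is the Szász approximation of $f$ [15]. It is bounded by $\|f\|_\infty$, and it converges pointwise to $f$ by the law of large numbers for Poisson variables. Moreover, $\int f_n=\frac1n\sum_k f(k/n)\to\int f$. By Scheffé's lemma, $f_n\to f$ in $L^1$. ∎

Given a probability measure $\theta$ on $[0,s_j]$, *averaging class $j$ over $\theta$* means replacing its output and toll by the $\theta(ds)$-averages of those of the classes $(s,i_j,\mu_j)$. This describes an initial allocation that need not be uniform within the class.

By Lemma 3(a) and induction along the cascade, all tolls are jointly continuous in the averaging measures and in any external signals added to the inputs. The measures carry the weak topology, for which they form a compact set.

**Lemma 4.** *Assume (E) for smooth positive data. Take a cascade with external signals added to its inputs, a distinguished class $d$, and weights $w_j\ge0$ for $j\ne d$. Denote the weighted sum of the tolls by $W(\theta)$ when class $d$ is averaged over $\theta$, and by $W[\omega]$ when it is instead vaccinated at rate $\omega$. Then*

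$$
\min_\theta W(\theta)\le W[\omega]\qquad\text{for every }\omega .
$$

*Proof.* Suppose that $\min_\theta W(\theta)>W[\omega]$. By continuity and compactness, this persists when the external signals and the weights are slightly changed. Using Lemma 3(c), we may replace the external signals by additional classes of weight zero. We may then make all $w_j$, $j\neq d$, positive, and normalize them to have sum $|\mathcal X|$.

*Step 1. Piecewise constant data.* Split $\mathcal X$ into intervals $X_j$, with $|X_d|=\varepsilon$ and $|X_j|=(1-\varepsilon/|\mathcal X|)w_j$ for $j\ne d$. Set

$$
(S_0,I_0,\mu)=(s_j,i_j,\mu_j)\ \text{on }X_j,\qquad \beta=b_{jk}/|X_k|\ \text{on }X_j\times X_k,\qquad K=2\varepsilon s_d,
$$

where $b_{jk}=0$ unless $k$ precedes $j$.

An initial allocation $v$ amounts to averaging each class $j$ over the distribution $\theta_j$ of $S_0-v$ on $X_j$. The quantity $D(v)$ is then the sum of the tolls with weights $|X_j|$. If $\int v\le K$, then $\int(s_j-s)\,\theta_j(ds)\le K/|X_j|$. For $j\ne d$, the measure $\theta_j$ therefore tends to the Dirac mass at $s_j$ as $\varepsilon\to0$, uniformly in $v$.

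It follows that $\liminf_{\varepsilon\to0}\inf_vD(v)\ge\min_\theta W(\theta)$. On the other hand, the rate $\nu=\omega\mathbf 1_{X_d}S$ satisfies $D(\nu)\to W[\omega]$. We fix $\varepsilon$ such that

$$
D(\nu)<\inf_{\int v\le K}D(v). \tag{2.5}
$$

*Step 2. Smooth positive data.* Choose smooth, positive, uniformly bounded data $(S_0^n,I_0^n,\beta^n,\mu^n)$ converging almost everywhere to those of Step 1, with $\mu^n\ge\min_j\mu_j$. Choose continuous functions $0\le\chi^n\le\mathbf 1_{X_d}$ converging almost everywhere to $\mathbf 1_{X_d}$. For the $n$-th data, the rate $\nu^n=\omega\chi^nS$ belongs to $\mathcal V$. For large $n$ it uses at most $\int_{X_d}S_0^n\le K$ doses.

Write $D^n$ for the loss with the $n$-th data. By Section 2.1, for each $T$,

$$
D_T^n(\nu^n)\to D_T(\nu),\qquad \sup_{0\le v\le S_0^n}\big|D_T^n(v)-D_T(\min(v,S_0))\big|\to0. \tag{2.6}
$$

To control large times, let $B_n$ and $B$ be the integral operators on $L^2(\mathcal X)$ with kernels $\beta^n$ and $\beta$. By (2.3), every strategy satisfies $\partial_tI\le L^2B_nI-\alpha I$. Since $B_n$ preserves positivity,

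$$
I(t)\le e^{-\alpha t}e^{tL^2B_n}I_0^n .
$$

The operator $B$ is nilpotent, so $\|e^{t_0L^2B}\|<e^{\alpha t_0/2}$ for some $t_0>0$. Since $B_n\to B$ in norm, the same inequality holds for $B_n$ when $n$ is large. Iterating it gives $\|I(t)\|_{L^2}\le ce^{-\alpha t/2}$, uniformly in large $n$ and in the strategy. This bound also holds for the limiting data.

Hence (2.6) holds with $T=\infty$. Together with (2.5), this contradicts (E) for large $n$. ∎

Now fix $\mu,b>0$ and consider two classes. The *reservoir* $(a,0,\mu)$ has input $f$. The *target* $(s,0,1)$ receives $b\mu$ times the output of the reservoir. We denote their final numbers of susceptibles by

$$
\Psi_f(a,s)=\big(A_f(a),Z_f(a,s)\big).
$$

**Lemma 5.** *Assume (E) for smooth positive data. Then $Z_{f+g}\le Z_g$ for all signals $f,g$ and all $a,s>0$.*

*Proof.* Let $J_T(g)$ be the number of infections in the target up to time $T$ when the reservoir has input $g$. Thus $J_\infty(g)=s-Z_g$. By density, we may assume that $f=\Phi(1)E_n*h$, where $n>0$ and $h$ is a compactly supported signal. Take $T$ beyond the support of $h$.

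We add two classes. The *gate* $(1,0,n)$ has external input $\eta h+\mathbf 1_{[T+1,T+2]}$, and we call its output $u$. The *penalty class* $(1,0,1)$ has input $u$. The reservoir now has input $g+u/\eta$. We apply Lemma 4 with the gate as distinguished class. The weights are $1$ for the target, $w$ for the penalty class and $0$ for the reservoir.

*Step 1. Delayed vaccination.* Take $\omega$ supported in $[T,T+1]$ and let $\int\omega\to\infty$. The number of susceptibles in the gate at time $T+1$ tends to zero. By Lemma 3(a), applied from time $T+1$, the signal $u$ tends to the output produced by the input $\eta h$ alone. Letting next $\eta\to0$ and using Lemma 3(b), we obtain

$$
\limsup_{\eta\to0}\ \inf_\omega W[\omega]\le J_\infty(f+g).
$$

*Step 2. Initial vaccination.* Let $\theta_\eta$ minimize $W$. Along a sequence $\eta\to0$, it converges to some $\theta$. By Lemma 3(b), on $[0,T]$ we have $u/\eta\to\gamma(\theta)f$, where $\gamma(\theta)=\int\Phi\,d\theta/\Phi(1)$.

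The toll of the penalty class tends to $P(\theta)$, its value when the gate has input $\mathbf 1_{[T+1,T+2]}$ and is averaged over $\theta$. Lemma 4 and Step 1 now give

$$
J_T\big(g+\gamma(\theta)f\big)+wP(\theta)\le J_\infty(f+g).
$$

The function $P$ is continuous. By the positivity of $F$ and $H$, it vanishes only at the Dirac mass at $0$. As $w\to\infty$, the measure $\theta$ therefore tends to this Dirac mass, and $\gamma(\theta)\to0$. Hence $J_T(g)\le J_\infty(f+g)$, and we let $T\to\infty$. ∎

*Proof of Proposition 2.1.* Let $\varphi_\ell$ be the flow of $\dot s=-\Phi(s)$ at time $\ell$. Each $\varphi_\ell$ is injective. For $s>0$, the map $\ell\mapsto\varphi_\ell(s)$ decreases strictly to $0$. Put $Q(a,s)=\varphi_{ba}(s)$.

*Step 1. Slow inputs.* Let $g_{\eta,\ell}=\eta\mathbf 1_{[0,\ell/\eta]}$. With this input, the final number of susceptibles in the reservoir tends to $\varphi_\ell(a)$ as $\eta\to0$, and $I=O(\eta)$ by (2.4). The input of the target is therefore uniformly $O(\eta)$, and its integral is

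$$
b\mu\int H(I)=(1+o(1))\,b\mu\int M(I)\longrightarrow b\big(a-\varphi_\ell(a)\big).
$$

Since $F(S,\lambda)=(\Phi(S)+O(\lambda))\lambda$, we conclude that

$$
\lim_{\ell\to\infty}\lim_{\eta\to0}\Psi_{g_{\eta,\ell}}(a,s)=\big(0,Q(a,s)\big). \tag{2.7}
$$

*Step 2. A conservation law.* Let $f$ and $g$ be signals, with $f$ compactly supported. We have $\Psi_{g(\cdot-T)}=\Psi_g$. By Lemma 3(a), applied from time $T$, we also have $\Psi_{f+g(\cdot-T)}\to\Psi_g\circ\Psi_f$ as $T\to\infty$. Lemma 5 thus yields

$$
Z_g\circ\Psi_f\le Z_g. \tag{2.8}
$$

Taking $g=g_{\eta,\ell}$ in (2.8) and using (2.7), we get $Q\circ\Psi_f\le Q$.

Taking instead $f=g_{\eta,\ell}$, and using the continuity of $Z_g$ and the identity $Z_g(0,s)=s$, we get $Q\le Z_g$ for every signal $g$. We apply this to $g=f+g_{\eta,\ell}(\cdot-T)$, let $T\to\infty$, and use (2.7) again. This gives $Q\le Q\circ\Psi_f$.

Hence $Q\circ\Psi_f=Q$. By injectivity of the flow,

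$$
Z_f(a,s)=\varphi_{b(a-A_f(a))}(s) \tag{2.9}
$$

for all compactly supported signals $f$ and all $a,s,\mu,b>0$.

*Step 3. The incidence is linear in $\lambda$.* Take $f=\mathbf 1_{[0,\tau]}$. The incidence $j=F(S,f)$ in the reservoir does not depend on $\mu$. Let $\mu\to\infty$. Then $I=O(1/\mu)$, and $y=\mu M(I)$ solves

$$
\dot y=\mu M'(I)(j-y),\qquad y(0)=0,
$$

with $M'(I)\to1$ uniformly. It follows that $0\le y\le\|j\|_\infty$ and $y\to j$ almost everywhere. Since $\int y=\int j$, the signals $y$ converge to $j$, and so do the signals $\mu H(I)=(1+o(1))y$.

By (2.9), the class $(s,0,1)$ with input $bj$ therefore ends with $\varphi_{b\int j}(s)$ susceptibles. Differentiating this identity at $\tau=0$ gives

$$
F\big(s,bF(a,1)\big)=\Phi(s)\,bF(a,1).
$$

As $b>0$ is arbitrary, $F(s,\lambda)=\Phi(s)\lambda$.

*Step 4. Infectivity equals removal.* Take $\mu=1$. By Step 3, $Z_f=\varphi_{b\int H(I)}(s)$, where $I$ refers to the reservoir. So (2.9) becomes

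$$
\int_0^\infty H(I)\,dt=a-A_f(a).
$$

For $f=n\ell\,\mathbf 1_{[0,1/n]}$, the right-hand side equals $i:=a-\varphi_\ell(a)$. As $n\to\infty$, $I(1/n)\to i$, and $\dot I=-M(I)$ after time $1/n$. In the limit,

$$
\int_0^i\frac{H(z)}{M(z)}\,dz=i .
$$

Every $i>0$ arises for some $a$ and $\ell$. Hence $H=M$. ∎

### 2.4 Gradual delivery: proof of Theorem 2

From now on we assume mass action.

**Proposition 2.2.** *For every ranking and every supply, there is a unique priority strategy.*

*Proof.* Given a front $m$, the first formula in (1.3) turns the model into a locally Lipschitz system for $(\Lambda,I)$, which has a unique bounded global solution. For two fronts $m,\tilde m$, we have $\int S_0|\mathbf 1_{r>m(t)}-\mathbf 1_{r>\tilde m(t)}|=|m(t)-\tilde m(t)|$. Put $\delta(t)=\sup_{[0,t]\times\mathcal X}|\Lambda-\tilde\Lambda|$. On bounded time intervals, Gronwall's lemma gives

$$
\delta(t)+\|C(t)-\tilde C(t)\|_{L^1}\le c\int_0^t|m-\tilde m|. \tag{2.10}
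$$

The consumption $U(t)=\int V(t)=N-\int S(t)-\int C(t)$ is right-continuous.

*Step 1. Existence.* For the supply $K_n(t)=K(\lfloor nt\rfloor/n)$, we build a piecewise constant front $m_n$ inductively. At each delivery, we advance it until the doses are spent or it reaches $N$. This is possible because the consumption is continuous in the new position of the front.

By Helly's theorem, a subsequence of $m_n$ converges to a front $m$ at every continuity point $t>0$ of $m$. If $K$ is also continuous at $t$, then $K_n(t)\to K(t)$, and $U_n(t)\to U(t)$ by (2.10). At such times $U(t)\le K(t)$, with equality if $m(t)<N$. Right-continuity extends this to all $t\ge0$.

*Step 2. Uniqueness.* Consider two priority strategies and fix $t$. For $\xi\le m(t)$, put $k(\xi)=\int_{\{r\le\xi\}}V(t,x)\,dx$, and define $\tilde k$ in the same way. These functions have slopes between $e^{-\bar\Lambda}$ and $1$.

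For $\sigma\le t$ we have $U(\sigma)=k(m(\sigma))$. It follows that $m(\sigma)\ge\xi$ if and only if $K(\sigma)\ge k(\xi)$.

Let $r(x)\le\min(m(t),\tilde m(t))$. If $k(r(x))\ge\tilde k(r(x))$, the preceding equivalence gives $\tau(x)\ge\tilde\tau(x)$. Then (1.3) gives $V(t,x)\le\tilde V(t,x)+S_0(x)\delta(t)$. Integrating from the last zero of $k-\tilde k$, we find that $k-\tilde k\le N\delta(t)$ on their common domain.

If $m(t)<\tilde m(t)$, we deduce

$$
K(t)=k(m(t))\le\tilde k(m(t))+N\delta(t)\le K(t)-e^{-\bar\Lambda}\big(\tilde m(t)-m(t)\big)+N\delta(t).
$$

By symmetry, $|m-\tilde m|\le Ne^{\bar\Lambda}\delta$. With (2.10) and Gronwall's lemma, this yields $m=\tilde m$. ∎

The remaining proofs compare a priority strategy, whose quantities carry hats, with an arbitrary strategy $V$ respecting the supply. As an intermediate object, we run $V$ under the force of infection of the priority strategy:

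$$
\partial_t\tilde C=\hat\lambda\tilde S,\qquad \tilde S=(S_0-V-\tilde C)^+,\qquad \tilde C(0)=0. \tag{2.11}
$$

By Lemma 2,

$$
\tilde C(t,x)\le C(t,x)+c\,\Delta(t),\qquad\text{where } \Delta(t)=\sup_{[0,t]\times\mathcal X}(\hat\Lambda-\Lambda)^+. \tag{2.12}
$$

*Proof of Theorem 2.* Priority strategies respect the supply. It remains to show that they do as well as any given $V$, up to an arbitrarily small error.

*Step 1. Construction of a ranking.* Cut $\mathcal X$ into $n$ equal intervals $X_j$, and let $\Pi$ be the operator that averages a function on each of them. Put $q=n^{-2}$. For an integer $l\ge1$, say that the *request* $(j,l)$ falls due at the first time when $\int_{X_j}V(t)\ge lq$. Finitely many requests ever fall due, and we list them by due date.

We serve the requests in this order, using each dose on delivery and without waiting for the due dates. To serve $(j,l)$, we fully vaccinate the remaining ages of $X_j$ from left to right, until $q$ doses have been spent or $X_j$ is exhausted. After the last request, we treat all remaining ages from left to right.

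Each phase is constructed as in Proposition 2.2, starting from the current state with the unspent supply. A phase may be instantaneous or may last forever, and ages that are never reached are placed last. This process defines a ranking $r$, and the resulting strategy is $\hat V=V_r$.

The requests due by time $t$ need at most $\int V(t)\le K(t)$ doses, so they have all been served by time $t$. Hence, for each $j$, either $\hat S(t)=0$ almost everywhere on $X_j$, or $\int_{X_j}\hat V(t)\ge\int_{X_j}V(t)-q$. In both cases,

$$
\Pi\hat S\le\Big(\Pi(S_0-V)-\Pi\hat C+\frac1{n|\mathcal X|}\Big)^+ .
$$

*Step 2. The limit $n\to\infty$.* Fix $T$. The functions $\hat\lambda(t,\cdot)$ are bounded and equicontinuous, uniformly in $t$ and $n$. Also, $\Pi(S_0-V)\to S_0-V$ in $L^1((0,T)\times\mathcal X)$. Therefore

$$
\partial_t\Pi\hat C=\Pi(\hat\lambda\hat S)\le\hat\lambda\,(S_0-V-\Pi\hat C)^++e_n,
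$$

where $e_n\ge0$ tends to zero in $L^1((0,T)\times\mathcal X)$. The right-hand side is nonincreasing in $\Pi\hat C$. Comparing with (2.11) and using (2.12), we get, for $t\le T$,

$$
\Pi\hat C(t,x)\le C(t,x)+c\,\Delta(t)+\int_0^Te_n(\sigma,x)\,d\sigma. \tag{2.13}
$$

The kernel in (2.2) is uniformly continuous, so replacing $\hat C$ by $\Pi\hat C$ in that formula costs $o(1)$, uniformly on $[0,T]\times\mathcal X$. Hence $\Delta(t)\le o(1)+c\int_0^t\Delta$, and $\Delta(T)\to0$.

Integrating (2.13) over $\mathcal X$ gives $D_T(\hat V)\le D_T(V)+o(1)$. By Lemma 1, $\limsup_nD(\hat V)\le D(V)+c/T$, with $c$ independent of $T$. We conclude by letting $T\to\infty$. ∎

### 2.5 Qualitative properties: proof of Theorem 3

When the force of infection is frozen, choosing a strategy is a linear program. The next lemma solves it by duality. The function $p$ in the proof is the price of a dose.

**Lemma 6.** *Let $\hat V=V_r$, and suppose that $\hat\lambda(t,\cdot)$ is ordered for each $t$. Let $V$ respect the supply, and define $\tilde C$ by (2.11). Let $G\ge0$ be bounded and Borel on $[0,T]\times\mathcal X$, nonincreasing in $t$ and ordered in $x$. Then*

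$$
\int_0^T\!\!\int_{\mathcal X}G\,\partial_t\hat C\le\int_0^T\!\!\int_{\mathcal X}G\,\partial_t\tilde C .
$$

*Proof.* Let $m$ be the front of $\hat V$. Let $\lambda_*(t)$ and $G_*(t)$ be the suprema of $\hat\lambda(t,\cdot)$ and $G(t,\cdot)$ over $\{r>m(t)\}$, taken to be zero if this set is empty. Define

$$
p(t)=\int_t^T\lambda_*(\sigma)G_*(\sigma)\exp\Big(-\int_t^\sigma\lambda_*\Big)d\sigma .
$$

Since $G_*$ is nonincreasing, $0\le p\le G_*$. Therefore $-\dot p=\lambda_*(G_*-p)\ge0$ almost everywhere, and this quantity vanishes where $m(t)=N$.

On $[0,t]$ we have $\partial_\sigma\tilde C\ge\hat\lambda\,(S_0-V(t)-\tilde C)$. Integrating gives $\tilde S(t)\le S_0e^{-\hat\Lambda(t)}$. We now distinguish two cases.

- If $r(x)\le m(t)$, then $G\ge G_*$ and $\hat\lambda\ge\lambda_*$. So $(G-p)\hat\lambda\ge-\dot p$, while $\tilde S\ge0=\hat S$.
- If $r(x)>m(t)$, then $(G-p)\hat\lambda\le(G_*-p)\hat\lambda\le-\dot p$, while $\tilde S\le S_0e^{-\hat\Lambda}=\hat S$.

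In both cases, $\big((G-p)\hat\lambda+\dot p\big)(\tilde S-\hat S)\ge0$. We integrate this inequality, and then integrate by parts in time using $p(T)=0$:

$$
\begin{aligned}
\iint G\,\partial_t(\tilde C-\hat C)
&\ge\iint\Big(p\,\partial_t(\tilde C-\hat C)-\dot p\,(\tilde S-\hat S)\Big)\\
&=\iint(-\dot p)\,(\tilde C+\tilde S-\hat C-\hat S)\\
&\ge\int_0^T(-\dot p)\int_{\mathcal X}(\hat V-V).
\end{aligned}
$$

The last line uses $\tilde C+\tilde S\ge S_0-V$ and $\hat C+\hat S=S_0-\hat V$. It is nonnegative, because $\int\hat V(t)=K(t)\ge\int V(t)$ whenever $m(t)<N$. ∎

*Proof of Theorem 3.*

*Step 1. Constant supply.* We may assume $K\le N$. By Theorem 1(ii), it suffices to compare $\hat v=S_0\mathbf 1_{r\le K}$ with an initial allocation $v$ such that $\int v\le K$. As in [1], we use the bathtub principle [9]: $\int f\hat v\ge\int fv$ for every bounded ordered $f\ge0$.

Let $\ell=\Lambda(\infty,\cdot)$ be the final exposure under $v$. Since $I$ converges and is integrable in time, it tends to zero. By (2.1), $\ell$ is continuous, positive and ordered, and

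$$
\ell=\mathcal L\big[I_0+(S_0-v)(1-e^{-\ell})\big]\ge\mathcal L\big[I_0+(S_0-\hat v)(1-e^{-\ell})\big],
$$

where the inequality comes from the bathtub principle. Since $\mathcal L\hat I(t)>0$, (2.1) also gives

$$
\hat\Lambda(t)<\mathcal L\big[I_0+(S_0-\hat v)(1-e^{-\hat\Lambda(t)})\big].
$$

Thus $\hat\Lambda(t)\le\ell$ on $\mathcal X$ implies $\hat\Lambda(t)<\ell$ on $\mathcal X$. There can be no first contact time, so $\hat\Lambda<\ell$ at all times. Using the bathtub principle once more,

$$
D(\hat v)\le\int(S_0-\hat v)(1-e^{-\ell})\le\int(S_0-v)(1-e^{-\ell})=D(v).
$$

This proves (a).

*Step 2. Arbitrary supply.* Each $\beta(\cdot,z)$ is ordered, so $\hat\lambda(t,\cdot)$ is ordered. Fix $T$ and $z$, and put

$$
G(t,x)=\frac{\beta(z,x)}{\mu(x)}\big(1-e^{-\mu(x)(T-t)}\big).
$$

This function is nonincreasing in $t$. It equals $u(1-e^{-b(T-t)/u})$, with $u=\beta(z,x)/\mu(x)$ and $b=\beta(z,x)$. That expression is nondecreasing in both $u$ and $b$, so $G$ is ordered in $x$.

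Integrating by parts, the term containing $C$ in formula (2.2) for $\Lambda(T,z)$ equals $\iint G\,\partial_tC$. Lemma 6, followed by (2.12), gives

$$
\hat\Lambda(T,z)\le\int_0^T\!\!\int_{\mathcal X}\beta(z,x)e^{-\mu(x)(T-t)}(I_0+\tilde C)\,dx\,dt\le\Lambda(T,z)+c\int_0^T\Delta .
$$

As $T$ and $z$ are arbitrary, Gronwall's lemma yields $\Delta\equiv0$. So $\hat\Lambda\le\Lambda$, and $\tilde C\le C$ by (2.12). Lemma 6 with $G=w$ now gives

$$
\int w\,\hat C(T)\le\int w\,\tilde C(T)\le\int w\,C(T).
$$

Letting $T\to\infty$ completes the proof of (b).

*Step 3. The case $\beta=\beta(y)$.* If (1.4) holds, rank by decreasing values of $\beta+\beta/\mu$. Both $\beta$ and $\beta/\mu$ are then ordered, and (b) applies.

Conversely, suppose that $V_r$ is optimal for every supply. Fix $k\in(0,N)$, put $\hat v=S_0\mathbf 1_{r\le k}$, and consider the allocations $v\in\mathcal V^\star$ with $\int v=k$. Note that $\lambda$ and $\Lambda$ do not depend on $x$.

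For the constant supply $k$, we have $D(v)=(N-k)(1-e^{-\ell})$, where by (2.1)

$$
\frac{\ell-\int\frac\beta\mu I_0}{1-e^{-\ell}}=\int\frac\beta\mu(S_0-v).
$$

The left-hand side is strictly increasing in $\ell>0$. Hence $\hat v$ maximizes $\int v\beta/\mu$.

Next take the supply equal to $k$ on $[0,T)$ and to $N$ afterwards. Allocating $v$ at time $0$ and vaccinating everyone left at time $T$ gives the loss $(N-k)(1-e^{-\Lambda(T)})$. The strategy $V_r$ is of this form, with $v=\hat v$. The number $\lambda(0)>0$ does not depend on $v$, and

$$
\Lambda(T)=\lambda(0)T+\frac{T^2}2\Big(\lambda(0)\int\beta(S_0-v)-\int\beta\mu I_0\Big)+O(T^3).
$$

Letting $T\to0$, we see that $\hat v$ also maximizes $\int\beta v$.

Suppose now that (1.4) fails. Then there are disjoint intervals $X,X'$ of positive length such that

$$
\inf_X\beta>\sup_{X'}\beta,\qquad \sup_X\frac\beta\mu<\inf_{X'}\frac\beta\mu .
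$$

Choose $k$ so that $\{r\le k\}$ contains exactly half of the $S_0$-mass of $X$. If $\{r\le k\}$ meets $X'$ in a set of positive measure, moving some doses from $X'$ to $X$ increases $\int\beta v$. Otherwise, moving some doses from $X$ to $X'$ increases $\int v\beta/\mu$. Either case contradicts what we have just shown, and (c) follows. ∎
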